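# A one-third rule for cross-validation of weakly dependent point processes

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Point process learning fits a model by using one part of a randomly thinned pattern to predict the other. We ask which fraction $p$ of the points should be held out. Predictions use the exact compensator, are scored logarithmically and are averaged over all splits, and efficiency is measured by Godambe information. For regular one-parameter families approaching a Poisson process on a fixed window, the efficiency loss for a parameter that leaves the intensity unchanged is, to leading order, $(1-3p)^2$ times that of pseudo-likelihood. Holding out one third removes the leading term. For a parameter that changes the intensity, the corresponding fraction is one half. We also prove the one-third rule, uniformly in the window size, for stationary repulsive finite-range pairwise Gibbs processes on a torus, at low activity or weak interaction. Finally, for repulsive finite-range pairwise models with activity below the Michelen–Perkins threshold and Fisher information proportional to volume, combining $m$ model-independent fractions makes the loss exponentially small in $m$, uniformly in the window.

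*Some key words:* Gaussian quadrature; Gibbs process; Godambe information; point process learning; pseudo-likelihood; thinning

## 1. INTRODUCTION

Since point process likelihoods are rarely tractable, models are usually fitted through substitutes such as pseudo-likelihood. Cronie et al. (2024) proposed a predictive alternative, point process learning, in which each point is held out with probability $p$ and the held-out points are predicted from the rest. They treat $p$ as a hyperparameter, whose best value appears to vary with the sample size and the dependence structure. Jansson & Cronie (2024) showed that Takacs–Fiksel estimation, which includes pseudo-likelihood, is the limit as $p\to0$, and found in simulations that other choices can do better. The closest earlier attempt to improve on pseudo-likelihood, by Coeurjolly et al. (2016), neglects a covariance term and is also supported numerically. We know of no result that quantifies the information lost at a given $p$.

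This paper addresses that question for the logarithmic score. Near a Poisson process, the dependence of the loss on $p$ separates from its dependence on the model. For interaction parameters, and whenever the leading constant is nonzero, cross-validation beats pseudo-likelihood for $0<p<2/3$, is worse for $p>2/3$, and has a loss of smaller order at $p=1/3$. We prove this for a general class on a fixed window, which includes Neyman–Scott processes, and uniformly in the window for repulsive Gibbs processes. We then determine how several fractions should be combined.

Our starting point is that the log-likelihood is the average over $p$ of the cross-validated scores. This identity is a point process form of a known one. Fong & Holmes (2020) proved it for marginal likelihoods and leave-$p$-out cross-validation, and versions of it underlie masked diffusion models (Ou et al., 2025) and the efficiency of denoising score matching integrated over noise levels (Chewi et al., 2025). Our contribution concerns what happens when only one or a few values of $p$ are used. The answer differs from that of Li et al. (2024), who show that masking more is always better when the masked variables are predicted jointly. Prediction errors treat validation points one at a time, and the optimum is then interior.

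All proofs are given in the supplementary material that follows the discussion; its labels carry the prefix 'S'.

## 2. PRELIMINARIES

### 2.1. *Thinning and prediction errors*

Let $W$ be a Borel subset of a complete separable metric space, with a diffuse reference measure of finite mass $|W|$. Let $X$ be a finite simple point process on $W$ with Papangelou conditional intensity $\lambda$ and hereditary Janossy density $j=j_\theta$, whose support does not depend on $\theta$. The true parameter is $\theta=0$, a dot denotes differentiation in $\theta$ there, and $\ell=\log j(X)$. We assume that the series below converge and may be differentiated termwise, as is the case in Sections 4 and 5. For a symmetric function $w$ of $k$ points, $\Sigma w$ is its sum over the $k$-point subsets of $X$.

Throughout, $q=1-p$, and $x_q$ is the random subset obtained by retaining each point of a pattern $x$ independently with probability $q$. The training set is $Y=X_q$ and the validation set is $Z=X\setminus Y$. The Janossy density of $Y$ is $q^{\#y}j_p(y)$, where
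$$j_p(y)=\sum_{n\ge0}\frac{p^n}{n!}\int_{W^n}j(y\cup\{u_1,\dots,u_n\})\,du .$$
Hence
$$\lambda_p(u;y)=j_p(y\cup u)/j_p(y)=E\{\lambda(u;X)\mid Y=y\}.$$
By Corollary 1 of Cronie et al. (2024), $\xi=p\lambda_p$ is the compensator that centres the prediction error
$$\mathcal I^h_\xi(W;Z,Y)=\sum_{u\in Z}h(u;Y)-\int_W h(u;Y)\,\xi(u;Y)\,du$$
for all test functions $h$.

**DEFINITION 1.** *The cross-validated logarithmic score at $p\in[0,1]$ is*
$$C_p(x)=\sum_{u\in x}E\log\lambda_p\{u;(x\setminus u)_q\}-\int_W E\lambda_p(u;x_q)\,du,$$
*and its estimating function is $U_p=\dot C_p(X)$. A design is a probability measure $\nu$ on $[0,1]$, with estimating function $U_\nu=\int U_p\,\nu(dp)$.*

For $0<p<1$ we have $pU_p=E\{\mathcal I^h_\xi(W;Z,Y)\mid X\}$ with $h=\dot\xi/\xi$. Thus $U_p$ describes Monte-Carlo cross-validation in the limit of many splits. The endpoints are classical: $C_0$ is the log pseudo-likelihood, and $C_1$ is the Poisson composite log-likelihood based on the intensity.

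### 2.2. *Efficiency*

We identify random variables that differ by a constant, write $\|\cdot\|$ for standard deviation, and measure distances in this norm. The efficiency loss of a design is
$$L(\nu)=\max_{b\ne0}\frac{\operatorname{dist}(b^\top\dot\ell,\ \operatorname{span}U_\nu)^2}{\|b^\top\dot\ell\|^2}.$$
The Godambe information of $U_\nu$ is $\operatorname{cov}(\dot\ell,U_\nu)\operatorname{var}(U_\nu)^{-}\operatorname{cov}(U_\nu,\dot\ell)$. So $1-L(\nu)$ is the smallest ratio of Godambe to Fisher information over all parameter directions. We write $L(p)$ when $\nu$ is the point mass at $p$.

## 3. CROSS-VALIDATION AS QUADRATURE

### 3.1. *The likelihood identity*

**PROPOSITION 1.** *If $j(x)>0$, then $(d/dq)\,E\log j_{1-q}(x_q)=C_{1-q}(x)$. In particular, $\log j(x)=\int_0^1C_p(x)\,dp$.*

Let $F(q)=E\{\partial_\theta\log j_{1-q}(X_q)\mid X\}$ be the score of the training set, averaged over splits. Then
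$$U_p=F'(q),\qquad F(0)=0,\qquad F(1)=\dot\ell. \tag{1}$$
A design is therefore a quadrature rule for the likelihood score.

### 3.2. *Balanced designs*

Put $\mu_k=k\int q^{k-1}\nu(dp)$. If $F(q)=\sum_kF_kq^k$, then $U_\nu=\sum_k\mu_kF_k$, whereas $\dot\ell=\sum_kF_k$. The term $F_1=U_1$ only concerns the intensity, and rescaling an estimating function does not change it. For interaction parameters one should therefore equalize $\mu_2,\mu_3,\dots$.

**DEFINITION 2.** *A design is balanced to order $r\ge2$ if $\mu_2=\dots=\mu_r>0$. Its defect is then $\chi_r=1-\mu_{r+1}/\mu_r$.*

A single fraction $p<1$ has $\chi_2=(3p-1)/2$, so only $p=1/3$ is balanced to order 3. At this fraction a pair and a triple are equally likely to contain exactly one validation point.

**PROPOSITION 2.** *No design with $m$ atoms is balanced to order $2m+2$, and exactly one, $\nu_m^*$, is balanced to order $2m+1$. It is obtained from the $m$-point Gaussian rule for the measure $q\,dq$ on $[0,1]$ by dividing each weight by its node and normalizing.*

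Thus $\nu_1^*$ holds out one third, while $\nu_2^*$ uses $p=(4\mp\sqrt6)/10$ with weights $(16\mp\sqrt6)/32$.

## 4. GENERAL WEAKLY DEPENDENT PROCESSES

If we superpose $1/\epsilon$ independent copies of a point process and retain each point with probability $\epsilon$, the $k$th factorial cumulant density is multiplied by $\epsilon^{k-1}$. We take this classical route to the Poisson process as our notion of weak dependence.

**CONDITION 1.** *The window is fixed and $\theta$ is scalar. For small $\epsilon>0$, the factorial cumulant densities of $X$ are $\epsilon^{k-1}c_k$, where $c_k$ is free of $\epsilon$ and continuously differentiable in $\theta$. There is a $K$ such that $\rho=c_1\ge1/K$ and $|c_k|+|\partial_\theta c_k|\le k!K^k$ for $\theta$ near $0$, and $\sup_pE|U_p|^3\le K\epsilon^{-K}$.*

Let $e_k=c_k/\rho^{\otimes k}$ and $e=e_2$, so that the pair correlation function is $1+\epsilon e$. Put
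$$(e\circ e)(u,v)=\int_We(u,z)e(z,v)\rho(z)\,dz,$$
$$\Delta(u,v,z)=e_3(u,v,z)-e(u,v)e(u,z)-e(u,v)e(v,z)-e(u,z)e(v,z).$$
Let $\|\cdot\|_\rho$ be the $L^2$ norm with respect to products of $\rho(u)\,du$.

**THEOREM 1.** *Assume Condition 1 and let $\epsilon\to0$.*

(i) *Suppose that $\dot\rho=0$ and $\|\dot e\|_\rho>0$. There are constants $\tau_r\ge0$ such that every fixed design balanced to order $r$ satisfies $L(\nu)=\{\chi_r^2\tau_r+o(1)\}\epsilon^{2r-2}$. In particular, for fixed $p<1$,*
$$L(p)=\tfrac14(1-3p)^2\tau_2\,\epsilon^2+o(\epsilon^2),\qquad L(1/3)=O(\epsilon^4),\qquad L(\nu_m^*)=O(\epsilon^{4m}),$$
*where*
$$\tau_2=\frac{\min_{c\in\mathbb R}\|\partial_\theta(e\circ e)-c\,\dot e\|_\rho^2+\|\dot\Delta\|_\rho^2/3}{\|\dot e\|_\rho^2}.$$

(ii) *Suppose that $\|\dot\rho\|_\rho>0$. Then $L(p)=(1-2p)^2\tau_1\epsilon^2+o(\epsilon^2)$ and $L(1/2)=O(\epsilon^4)$, for a constant $\tau_1\ge\|\dot e\|_\rho^2/(2\|\dot\rho/\rho\|_\rho^2)$.*

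As an example, consider a stationary Neyman–Scott process observed on a bounded $W\subset\mathbb R^d$. Let it have fixed intensity, a bounded dispersal density and Poisson cluster sizes with mean $\epsilon\exp(\theta)$. We show in Section S2 that part (i) applies, and that $\tau_2>0$ for the Thomas process.

## 5. GIBBS PROCESSES

### 5.1. *Setting*

The error terms in Theorem 1 depend on $W$. For Gibbs processes we remove this dependence. Let $W$ be a bounded Borel subset of $\mathbb R^d$ or of a flat torus, and let
$$j_\theta(x)\propto\prod_{u\in x}a(u)\exp\{\theta^\top s(u)\}\prod_{\{u,v\}\subseteq x}\gamma(u-v)\exp\{\theta^\top t(u-v)\}. \tag{2}$$
Here $0\le a\le\beta$, the functions $s$ and $t$ are bounded, and $\gamma$ and $t$ are even. The model is repulsive, meaning that $0\le\gamma\exp(\theta^\top t)\le1$ for $\theta$ near $0$. Its range is scaled to one, so $\gamma=1$ and $t=0$ outside the unit ball. The Strauss process has $\gamma=\gamma_0\in(0,1)$ on that ball, with $\beta$ and $\gamma_0$ unknown.

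Write $g=\gamma-1$ and $\delta=\sup|g|$, and let $\gamma[x]$ be the product of $\gamma(u-v)$ over the pairs in $x$. The partition function is
$$Q(a)=\sum_{n\ge0}\frac1{n!}\int_{W^n}\gamma[u_1,\dots,u_n]\prod_ia(u_i)\,du.$$

### 5.2. *The one-third rule, uniformly in the window*

Let $W$ be a cubic torus with side at least 10, and let $a\equiv\beta$. The unknown parameters are $\log\beta$ and the coefficients of $\log\gamma$ along a finite-dimensional space $\mathcal T\ne\{0\}$ of functions $t$ as above. For a symmetric translation-invariant function $w$ of $k$ points, put
$$[w]^2=\frac1{k!}\int w(0,v_2,\dots,v_k)^2\,\gamma[0,v_2,\dots,v_k]\,dv_2\cdots dv_k.$$
For $t\in\mathcal T$, define
$$w_{r,t}(v_1,\dots,v_r)=\sum_{i=1}^r\int(\gamma t)(u-v_i)\prod_{l\ne i}g(u-v_l)\,du,$$
$$\kappa_2=\max_{t\ne0}\min_{t'\in\mathcal T}\frac{[w_{2,t}-t']^2}{[t]^2},\qquad \kappa_r=\max_{t\ne0}\frac{[w_{r,t}]^2}{[t]^2}\quad(r\ge3).$$
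These constants depend on neither $\beta$ nor $W$.

**THEOREM 2.** *In this setting, let $r\ge2$ and $\beta\le\beta_0$, and suppose that $\sup|t|\le K[t]$ on $\mathcal T$. There are $c,C>0$, depending only on $d,r,\beta_0$ and $K$, such that if $\beta\delta\le c$, then every design balanced to order $r$ satisfies*
$$|L(\nu)-\chi_r^2\kappa_r\beta^r|\le C\beta^{r+1/2}\delta^{\max(3,\,2r-2)}.$$
*Moreover, $\kappa_r\le C\delta^{2r-2}$ and $\kappa_2>0$. In particular, uniformly in $W$ and $p<1$,*
$$L(p)=\tfrac14(1-3p)^2\kappa_2\beta^2+O(\beta^{5/2}\delta^3),\qquad L(1/3)=O(\beta^3\delta^4).$$

**COROLLARY 1.** *In the setting of Theorem 2, let $\beta\to0$ with $\gamma$ and $\mathcal T$ fixed, or let $\gamma_0\to1$ in the Strauss process with $\beta$ fixed. Then $L(p)/L(0)\to(1-3p)^2$ uniformly in $W$ and $p<1$, and every minimizer of $L(p)$ tends to $1/3$.*

*For the Strauss process with $\gamma_0$ fixed and $\beta\to0$, the loss of $\nu_m^*$ has exact order $\beta^{2m+1}$. Every other fixed design with $m$ atoms has a loss of order at least $\beta^{2m}$.*

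### 5.3. *Approaching full efficiency*

The last result does not require the process to be close to Poisson.

**CONDITION 2.** *There is an $\eta\in(0,1]$ such that $Q(za')\ne0$ for all measurable $a':W\to[0,\beta]$ and all complex $z$ at distance less than $\eta$ from $[0,1]$.*

By Theorem 5 of Michelen & Perkins (2023), Condition 2 holds in $\mathbb R^d$, with $\eta$ independent of $W$, whenever
$$\beta\int(1-\gamma)<\exp(1). \tag{3}$$
Ten of the twelve Strauss models simulated by Coeurjolly et al. (2016) satisfy (3).

**THEOREM 3.** *Consider model (2) with $|s|,|t|\le1$. Assume Condition 2, and that the smallest eigenvalue of $\operatorname{var}(\dot\ell)$ is at least $i_0|W|$, with $i_0>0$. If $\nu_m$ is the $m$-point Gauss–Legendre rule on $[0,1]$, then*
$$L(\nu_m)\le C\exp(-cm)/i_0,$$
*where $c,C>0$ depend only on $d,\beta$ and $\eta$.*

Under (3) and with $i_0$ fixed, efficiency $1-\varepsilon$ is thus attained with $O\{\log(1/\varepsilon)\}$ fractions, however large the window.

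## 6. DISCUSSION

Under weak dependence, the best validation fraction is determined by what is being estimated: one third for interaction and one half for intensity. The absolute gains in this regime are small, since the losses are small. We have not determined the best single fraction under strong dependence.

Our results concern Godambe information, and we prove no limit theorems for the estimators. They also require the exact compensator and the average over all splits. Using $k$ random splits adds a variance term proportional to $1/k$, so a single three-fold partition is not covered. In model (2), the validation set given the training set is a Gibbs process with activity at most $p\beta$. The compensator at $p=1/3$ can therefore be evaluated by simulating at a third of the original activity. The designs in Theorem 3 include fractions close to one, and we claim no computational advantage for them over maximum likelihood.

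## SUPPLEMENTARY MATERIAL

The positive constants $c$ and $C$ may change from line to line.

### S1. *Proofs of Propositions 1 and 2*

For any function $f$ of subsets of $x$,
$$\frac{d}{dq}Ef(x_q)=\sum_{u\in x}E\left[f\{(x\setminus u)_q\cup u\}-f\{(x\setminus u)_q\}\right].$$
Also $\partial_p\log j_p(y)=\int_W\lambda_p(u;y)\,du$. The chain rule gives the first claim of Proposition 1. The second follows from $j_0=j$ and $j_1(\emptyset)=1$.

A design is balanced to order $r$ exactly when the probability measure $2q\,\nu(dp)/\mu_2$ has the same moments in $q$ as $2q\,dq$, up to degree $r-2$. A measure with at most $m$ atoms can match these up to degree $2m-1$ only by being the Gaussian rule, and cannot match them up to degree $2m$. The $m$ Gaussian nodes lie in $(0,1)$, so they and their weights determine $\nu$. This proves Proposition 2. ∎

### S2. *Proof of Theorem 1*

*Step 1: a formula for $j_p$.* For small $\epsilon$ and $|\phi|\le2$,
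$$E\prod_{u\in X}\{1+\phi(u)\}=\exp\sum_{k\ge1}\frac{\epsilon^{k-1}}{k!}\int c_k\,\phi^{\otimes k}.$$
In particular $E2^{\#X}\le C$. The functional derivative of the left-hand side at $\phi\equiv-q$, at the points of $y$, is $j_p(y)$. For a nonempty finite set $B$, put
$$c(B;z)=\sum_{m\ge0}\frac{(-z)^m}{m!}\int_{W^m}c_{\#B+m}(B,u)\,du,\qquad \tilde c(B;z)=\frac{c(B;z)}{\prod_{v\in B}c(v;z)}.$$
Then $\log j_p(y)$ is the value at $\zeta=\epsilon$ of
$$\sum_{k\ge1}\frac{(-q)^k\zeta^{k-1}}{k!}\int c_k+\sum_{v\in y}\log c(v;\zeta q)+\log P,\qquad P=\sum_\pi\prod_{B\in\pi}\zeta^{\#B-1}\tilde c(B;\zeta q). \tag{S1}$$
Here $\pi$ runs over the families, possibly empty, of disjoint subsets of $y$ with at least two points each.

*Step 2: analyticity.* For small complex $z$, Condition 1 gives $|c(v;z)-\rho(v)|\le\rho(v)/2$ and $|\tilde c(B;z)|+|\partial_\theta\tilde c(B;z)|\le(\#B)!\,C^{\#B}$. Fix $x$ and put $n=1+\#x$. For $y\subseteq x$, $|q|\le2$ and $|\zeta|\le c/n^2$,
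$$|P-1|+|\dot P|\le\exp\Big\{\sum_{k\ge2}(Cn)^k|\zeta|^{k-1}\Big\}-1\le\tfrac12.$$
Hence (S1) and its $\theta$-derivative are analytic in $(q,\zeta)$ and bounded by $Cn$ on this domain. By Cauchy's estimate in $q$ and the differentiation formula of Section S1, $U_p(x)$ is analytic in $\zeta$ and bounded by $Cn^2$, uniformly in $p\in[0,1]$.

*Step 3: degrees in $q$.* Since $P$ factorizes over mutually disjoint collections of blocks, the expansion of $\log P$ contains only products over blocks $B_1,\dots,B_l$ whose overlap graph is connected. Their union has at most $1+\sum_i(\#B_i-1)$ points, and a set of $k$ points survives thinning with probability $q^k$. The first two terms of (S1) likewise contribute at most one more power of $q$ than of $\zeta$. Hence, after averaging over $y=x_q$, the coefficient of $\zeta^i$ is a polynomial in $q$ of degree at most $i+1$.

The average vanishes at $q=0$. Its derivative there is $C_1(x)$, which is free of $\zeta$. So it equals
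$$qC_1(x)+\sum_{i\ge1}\zeta^i\sum_{k=2}^{i+1}q^kA_{ik}(x).$$
By Step 2, each $\dot A_{ik}$ is bounded by a polynomial in $n$, and
$$U_p=U_1+\sum_{i=1}^r\epsilon^i\sum_{k=2}^{i+1}kq^{k-1}\dot A_{ik}+O(\epsilon^{r+1}) \tag{S2}$$
in $L^2$, uniformly in $p$. Indeed, the remainder is at most $Cn^{2r+4}\epsilon^{r+1}$ when $\epsilon\le c/(2n^2)$. The opposite event has probability at most $C\exp(-c\epsilon^{-1/2})$. Its contribution is negligible by Hölder's inequality and the third-moment bound.

*Step 4: the first coefficients.* Let a bar denote integration of one argument against $\rho\,du$. Direct expansion gives
$$\log c(v;z)=\log\rho(v)-z\bar e(v)+\tfrac12z^2\{\bar{\bar e}_3(v)-\bar e(v)^2\}+O(z^3),$$
$$\tilde c(\{u,v\};z)=e(u,v)-z\left[\bar e_3(u,v)-e(u,v)\{\bar e(u)+\bar e(v)\}\right]+O(z^2),$$
$$\log P=\zeta\sum_{\rm pairs}\tilde c(\cdot\,;\zeta q)+\zeta^2\Big(\sum_{\rm triples}\Delta-\tfrac12\sum_{\rm pairs}e^2\Big)+O(\zeta^3).$$
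The expression in square brackets equals $\bar\Delta+e\circ e$. Collecting the terms in $\zeta q^2$ and $\zeta^2q^3$ gives
$$A_{12}=\tfrac12I_2(e),\qquad A_{23}=\tfrac16I_3(\Delta)-\tfrac12I_2(e\circ e).$$
Here $I_k$ is the $k$-fold integral, off the diagonals, with respect to $X(du)-\rho(u)\,du$.

By (S1) and Scheffé's lemma, $X$ converges in total variation to the Poisson process with intensity $\rho$. As $E2^{\#X}\le C$, the covariances of $U_1$ and the $\dot A_{ik}$ converge to their Poisson values. Under the Poisson law, the $I_k$ of different orders are orthogonal and $\|I_k(f)\|^2=k!\|f\|_\rho^2$.

*Step 5: conclusion.* For scalar $\theta$ we have $L(\nu)=\operatorname{dist}(U_\nu,\mathbb R\dot\ell)^2/\|U_\nu\|^2$. In case (i), $U_1=0$. Integrating (S2) against $dp$ and against $\nu$ gives
$$\dot\ell=\epsilon\dot A_{12}+O(\epsilon^2),\qquad U_\nu/\mu_2=\dot\ell-\chi_r\epsilon^r\dot A_{r,r+1}+O(\epsilon^{r+1}).$$
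This proves (i), with $\tau_r=\operatorname{dist}(\dot A_{r,r+1},\mathbb R\dot A_{12})^2/\|\dot A_{12}\|^2$ evaluated under the Poisson law. Step 4 gives the formula for $\tau_2$.

In case (ii), $\dot\ell=I_1(\dot\rho/\rho)+O(\epsilon)$ and $U_p=\dot\ell+(1-2p)\epsilon\dot A_{12}+O(\epsilon^2)$. The second-order component of $\dot A_{12}$ is $I_2(\dot e)/2$, and (ii) follows. ∎

*The Neyman–Scott example.* Let $f$ be the dispersal density and $f_W(s)=\int_Wf(u-s)\,du$. Then
$$c(B;z)=\rho\exp\{(\#B-1)\theta\}\int\prod_{v\in B}f(v-s)\exp\{-z\exp(\theta)f_W(s)\}\,ds.$$
Setting $z=0$ gives the required bounds on $c_k$. For $0\le z\le1$ we have $0\le c(B\cup u;z)\le C\,c(B;z)$ and $|\dot c(B;z)|\le\#B\,c(B;z)$. By (S1), both $\lambda_p(u;y)$ and $|\partial_\theta\log j_p(y)|$ are then at most $C(1+\#y)$. So $|U_p|\le C(1+\#X)^2$, and Condition 1 holds.

Here $\dot e=e$, so $\tau_2=0$ would force $e\circ e$ to be a multiple of $e$. For Gaussian $f$ this is impossible, because the integral operator with kernel $e$ is compact and injective on the infinite-dimensional space $L^2(W)$.

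### S3. *Locality for Gibbs processes*

We differentiate along one direction in (2), so $s$ and $t$ are scalar, with $|s|,|t|\le1$. The symbol $\partial_\theta$ acts on every occurrence of $a$ and $\gamma$.

The Mayer expansion (Ruelle, 1969, Ch. 4) is the Taylor series
$$\log Q(za)=\sum_{n\ge1}\frac{z^n}{n!}\int_{W^n}\varphi(u)\prod_ia(u_i)\,du.$$
By the identity of Penrose (1967), $\varphi(u)$ is a sum over the trees on $\{1,\dots,n\}$. Each term is the product of $g(u_i-u_l)$ over the edges of the tree, times the product of $\gamma(u_i-u_l)$ over a set of other pairs determined by the tree. Let $\sigma(u)$ count the trees whose edges all have length at most one. Using Cayley's formula for the last bound,
$$|\varphi|\le\delta^{n-1}\sigma,\qquad|\dot\varphi|\le n^2\delta^{n-2}\sigma,\qquad\frac1{n!}\int\sigma\,du_2\cdots du_n\le C^n. \tag{S3}$$
For $n=1$ we have $\dot\varphi=0$.

Put $\gamma_y(u)=\prod_{v\in y}\gamma(u-v)$ and $H(z;y)=\partial_\theta\log Q(za\gamma_y)$. Since $j_p(y)=j(y)Q(pa\gamma_y)$, modulo constants we have
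$$F(q)=q\,\Sigma s+q^2\,\Sigma t+E\{H(1-q;X_q)\mid X\}. \tag{S4}$$
With $G_u(v)=\prod_i\gamma(u_i-v)-1\in[-1,0]$, the coefficient of $z^n$ in $E\{H(z;X_q)\mid X\}$ is
$$M_n(q)=\frac1{n!}\int_{W^n}\partial_\theta\Big[\varphi(u)\prod_ia(u_i)\prod_{v\in X}\{1+qG_u(v)\}\Big]du. \tag{S5}$$
Let $N_u$ be the number of points of $X$ within distance one of some $u_i$. Only these points matter in (S5). The $k$th product density of $X$ is at most $\beta^k$, so the $k$th factorial moment of $N_u$ is at most $(C\beta n)^k$.

Now assume Condition 2. Let $\psi$ map the unit disc conformally onto the open $\eta$-neighbourhood of $[0,1]$, with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry it maps some interval $[0,\zeta_1]$, with $\zeta_1<1$, onto $[0,1]$. Write
$$\log Q\{\psi(\zeta)a'\}=\sum_{n\ge1}f_n(a')\zeta^n.$$
The next lemma adapts the interpolation method of Barvinok (2016), and its use for correlation decay by Regts (2023).

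**LEMMA S1.** *Under Condition 2 the following hold for $R\ge1$. The constants depend only on $d$, $\eta$, an upper bound for $\beta$ and, in (c), on $k$ and $l$.*

(a) *If $a',a'':W\to[0,\beta]$ agree outside $B(u,R)$, then $f_n(a')-f_n(a'')$ depends only on their restrictions to $B(u,R+n)$, and its modulus is at most $C(R+n)^d$.*

(b) *If $J(u)$ depends only on $X\cap B(u,R)$, then for $|u-v|\ge8R$,*
$$|\operatorname{cov}\{J(u),J(v)\}|\le C\exp(-c|u-v|)\,E|J(u)|\,E|J(v)|.$$
*Consequently, $\|\int_WJ(u)\,du\|^2\le CR^d|W|\sup_uE|J(u)|^2$.*

(c) *For disjoint sets $y,y'$ of $k$ and $l$ points, each of diameter at most 2, the product densities satisfy $\rho(y)=\gamma[y]\prod_{u\in y}a(u)\{1+O(\beta\delta)\}$ and*
$$|\rho(y\cup y')-\rho(y)\rho(y')|\le C\beta^{k+l}\delta\exp\{-c\operatorname{dist}(y,y')\}.$$

*Proof.* (a) The coefficient $f_n$ is a linear combination of Mayer integrals of order at most $n$, whose integrands vanish on clusters of diameter greater than $n-1$. Clusters that miss $B(u,R)$ cancel in the difference. We may therefore set both activities to zero outside $B=B(u,R+n)$. Then $\operatorname{Re}\log Q\{\psi(\zeta)a'\}\le2\beta|B|$ on the disc, and Carathéodory's coefficient inequality gives $|f_n(a')|\le4\beta|B|$. The same holds for $a''$.

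(b) Let $x,x'$ be patterns in the two balls. Put $\alpha=\gamma_x1_{B(u,R)^c}$, and define $\alpha'$ likewise. The joint Janossy density of the two restrictions of $X$, divided by the product of its marginals, is
$$\frac{Q(a\alpha\alpha')Q(a)}{Q(a\alpha)Q(a\alpha')}=\exp\sum_n\zeta_1^n\{f_n(a\alpha\alpha')-f_n(a\alpha)-f_n(a\alpha')+f_n(a)\}.$$
Only clusters meeting both $B(u,R+1)$ and $B(v,R+1)$ contribute, so the terms with $n<|u-v|/2$ vanish. By (a), the others are at most $Cn^d\zeta_1^n$. This proves the covariance bound. The variance bound follows by using the Cauchy–Schwarz inequality for $|u-v|<8R$.

(c) The Georgii–Nguyen–Zessin formula gives $\rho(y)=\gamma[y]\prod_{u\in y}a(u)\,E\Gamma_y$, where $\Gamma_y=\prod_{v\in X}\gamma_y(v)$ and $0\le E(1-\Gamma_y)\le Ck\beta\delta$. This proves the first claim, whatever the diameter of $y$. For $\operatorname{dist}(y,y')\ge24$, apply (b) with $R=3$ to $1-\Gamma_y$ and $1-\Gamma_{y'}$. Otherwise, use the first claim and $\gamma[y\cup y']=\gamma[y]\gamma[y']+O(\delta)$. ∎

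### S4. *Proofs of Theorem 2 and Corollary 1*

If $\beta\delta\le c$, then (S3) shows that the Mayer series converges for $|z|\le2$. Hence Condition 2 holds with $\eta=1$, and the last term of (S4) is $\sum_n(1-q)^nM_n(q)$. Write $N=\#X$ and $r'=\max(2,r-1)$. The components of $\dot\ell$ span $\mathcal V=\{bN+\Sigma t:b\in\mathbb R,\ t\in\mathcal T\}$.

*Step 1: second moments.* Split each covariance according to the overlap of the two subsets involved, and apply Lemma S1(c). For any even $t$ of range at most 2 with $|t|\le1$,
$$\|N\|^2=|W|\{\beta+O(\beta^2\delta)\},\qquad\operatorname{cov}(N,\Sigma t)=|W|\Big\{\beta^2\int\gamma t+O(\beta^3\delta)\Big\},$$
$$\|\Sigma t\|^2=|W|\Big\{\beta^2[t]^2+\beta^3\Big(\int\gamma t\Big)^2+O(\beta^3\delta)\Big\}.$$
Therefore, by homogeneity,
$$\operatorname{dist}(\Sigma t,\mathbb RN)^2=|W|\beta^2\{[t]^2+O(\beta\delta\sup t^2)\}. \tag{S6}$$
Together with $\|\Sigma t\|\le C|W|^{1/2}\beta\sup|t|$, this gives, for $t\in\mathcal T$ and $\beta\delta$ small,
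$$\|bN+\Sigma t\|\ge c|W|^{1/2}(\beta^{1/2}|b|+\beta\sup|t|). \tag{S7}$$

Next let $w=w_{r,t}$ with $r\ge3$. The same splitting gives $\|\Sigma w\|^2=|W|\beta^r\{[w]^2+O(\beta\sup w^2)\}$. It also shows that the covariances of $\Sigma w$ with $N$ and with $\Sigma t'$, for $|t'|\le1$, are $O(|W|\beta^r\sup|w|)$. By (S7), the projection of $\Sigma w$ on $\mathcal V$ has squared norm $O(|W|\beta^{2r-2}\sup w^2)$. Since $2r-2\ge r+1$,
$$\operatorname{dist}(\Sigma w,\mathcal V)^2=|W|\beta^r\{[w]^2+O(\beta\sup w^2)\}. \tag{S8}$$

*Step 2: derivatives in $q$.* For $n,k\ge1$ and $q\in[0,1]$, we claim that
$$\|M_n^{(k)}(q)\|\le C_kC^n|W|^{1/2}\beta^{n+k/2}\delta^{n+k-2}, \tag{S9}$$
with one more factor $\delta$ if $t=0$.

Differentiating (S5) $k$ times selects $k$ of the $N_u$ relevant points and replaces their factors by $G_u(v)$. We have $|G_u|\le n\delta$, $|\dot G_u|\le n$ and $|1+qG_u|\le1$. The derivative in $\theta$ removes at most one factor $\delta$, and none if $t=0$. By (S3), the integrand is thus at most
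$$C_kn^{k+2}\beta^n\delta^{n+k-2}\,\sigma(u)\binom{N_u}{k}(1+N_u).$$
The square of $\binom{N_u}{k}(1+N_u)$ is a linear combination of falling factorials of orders $k,\dots,2k+2$, so its mean is at most $C_k\beta^kn^{2k+2}$. Integrating over $u_2,\dots,u_n$ and applying Lemma S1(b) in $u_1$, with $R=n$, proves (S9).

As $M_n(0)$ is constant, $M_n(q)$ itself satisfies the bound for $k=1$. For $\beta\delta$ small these bounds decay geometrically in $n$, so we may differentiate termwise. By Leibniz's rule, $F^{(r+2)}$ involves only the $M_n^{(k)}$ with $n+k\ge r+2$, whence
$$\sup_q\|F^{(r+2)}(q)\|\le C|W|^{1/2}\beta^{(r+3)/2}\delta^r.$$

*Step 3: expansion of $U_\nu$.* Put $F_k=F^{(k)}(0)/k!$ and $V_{nk}=M_n^{(k)}(0)/k!$. Note that $|\chi_r|\le1$ and $\int q^{r+1}\nu(dp)\le\mu_2\le2$. Taylor's theorem and (1) give, uniformly over balanced designs,
$$U_\nu=(1-\mu_2)F_1+\mu_2\left\{\dot\ell-\chi_rF_{r+1}+O(|W|^{1/2}\beta^{(r+3)/2}\delta^r)\right\},$$
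where
$$F_1=\Sigma s+\sum_nV_{n1},\qquad F_{r+1}=\sum_{n\ge1}\sum_{k=1}^{r+1}(-1)^{r+1-k}\binom n{r+1-k}V_{nk}.$$
By translation invariance, each $V_{n1}$ is a multiple of $N$. Among the terms of $F_{r+1}$ with $k\ge2$, the one with $(n,k)=(1,r)$ is $-V_{1r}$. The others have either $n+k\ge r+2$, or $n+k=r+1$ and $n\ge2$; the latter requires $r\ge3$. By (S9), they sum to $O(|W|^{1/2}\beta^{(r+3)/2}\delta^{r'})$.

In a direction $(s,t)=(0,t)$ we have $V_{1r}=\beta\Sigma w_{r,t}$, so
$$U_\nu=O(\beta)N+\mu_2\left\{\Sigma t+\chi_r\beta\Sigma w_{r,t}+O(|W|^{1/2}\beta^{(r+3)/2}\delta^{r'})\right\}.$$
In the direction $(1,0)$, the additional factor $\delta$ gives
$$U_\nu=\{1+O(\beta\delta)\}N+\mu_2\,O(|W|^{1/2}\beta^{1+r/2}\delta^r).$$
The coefficients of $N$ are deterministic. Use the second estimating function to eliminate $N$ from the first, and rescale both. This shows that $\operatorname{span}U_\nu=\{v+\mathcal Rv:v\in\mathcal V\}$ for a linear map $\mathcal R$. Define $\mathcal R_0N=0$ and $\mathcal R_0\Sigma t=\chi_r\beta\Sigma w_{r,t}$. By (S7), the operator norms satisfy
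$$\|\mathcal R_0\|\le C\beta^{r/2}\delta^{r-1},\qquad\|\mathcal R-\mathcal R_0\|\le C\beta^{(r+1)/2}\delta^{r'}.$$
In particular, $\|\mathcal R\|\le C\beta\delta\le1/2$.

*Step 4: the loss.* The loss is the squared sine of the largest angle between $\mathcal V$ and $\operatorname{span}U_\nu$. These spaces have equal dimension, so their roles may be interchanged. With $\Pi$ the projection on $\mathcal V^\perp$,
$$L(\nu)=\max_{v\in\mathcal V}\frac{\|\Pi\mathcal Rv\|^2}{\|v+\mathcal Rv\|^2}=\|\Pi\mathcal R_0\|^2+O(\beta^{r+1/2}\delta^{r-1+r'}),$$
$$\|\Pi\mathcal R_0\|^2=\chi_r^2\beta^2\max_{t\in\mathcal T}\frac{\operatorname{dist}(\Sigma w_{r,t},\mathcal V)^2}{\operatorname{dist}(\Sigma t,\mathbb RN)^2}.$$
Here $r-1+r'=\max(3,2r-2)$ and $\sup|w_{r,t}|\le C\delta^{r-1}\sup|t|$; the latter also bounds $\kappa_r$. For $r\ge3$, insert (S6) and (S8). For $r=2$, apply (S6) to $t$ and to $w_{2,t}-t'$, and minimize over $t'\in\mathcal T$. By the equivalence of norms on $\mathcal T$, both the exact and the approximating minimum are attained with $\sup|t'|\le C\sup|w_{2,t}|$. In either case $\|\Pi\mathcal R_0\|^2=\chi_r^2\kappa_r\beta^r+O(\beta^{r+1}\delta^{r-1+r'})$, which proves the estimate.

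*Step 5: positivity of $\kappa_2$.* Since $\mathcal T\ne\{0\}$ and the model is repulsive near $\theta=0$, the function $g$ is not almost everywhere zero. If $\kappa_2=0$, then $f\mapsto\gamma\cdot(g*f)$ maps $\gamma\mathcal T$ into itself. For nonzero even $f$, let $h(f)>0$ be the largest first coordinate in its essential support. The Titchmarsh–Lions theorem states that convex hulls of compact supports add under convolution (Hörmander, 1990, Theorem 4.3.3). Also, $\gamma=1$ almost everywhere where the first coordinate exceeds $h(g)$. So the map increases $h$ by $h(g)>0$. Iterating contradicts the bounded range of $\mathcal T$. ∎

*Proof of Corollary 1.* For the Strauss process, let $B$ be the unit ball and $t=1_B$. Then $w_{2,t}=-2\gamma_0\delta\,(1_B*1_B)$. Its part outside $B$ gives $\kappa_2\ge c\gamma_0\delta^2$. In both limits, therefore, $\beta^{1/2}\delta^3/\kappa_2\to0$, and the claim on $L(p)/L(0)$ follows. The claim on minimizers follows too, since $U_1$ is a multiple of $N$ and so $L(1)=1$.

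For the Strauss process, $w_{r,t}$ is nonzero near the diagonal and $\gamma>0$, so every $\kappa_r$ is positive. Apply Theorem 2 with the largest $r$ to which the design is balanced, for which $\chi_r\ne0$, and use Proposition 2. ∎

### S5. *Proof of Theorem 3*

We show that $F$ extends analytically to a complex neighbourhood of $[0,1]$, depending only on $d,\beta$ and $\eta$, on which $\|F\|\le C|W|^{1/2}$. Results for scalar analytic functions apply to such functions by taking covariances with an arbitrary variable of unit variance.

Let $K_n(q)$ be the coefficient of $\zeta^n$ in $E[H\{\psi(\zeta);X_q\}\mid X]$. For $q\in[0,1]$, the last term of (S4) is
$$\sum_{n\ge1}\{\psi^{-1}(1-q)\}^nK_n(q). \tag{S10}$$
The first two terms of (S4) are polynomials in $q$ whose coefficients have norm at most $C|W|^{1/2}$, by Lemma S1(c).

*Step 1: real $q$.* Put $a'=za\gamma_y$. Differentiating the series for $Q$ gives $H(z;y)=\int_Wh(u,z;y)\,du$, where
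$$h(u,z;y)=a'(u)\frac{Q(a'\gamma_u)}{Q(a')}\Big\{s(u)+\sum_{v\in y}t(u-v)\Big\}+\frac12\int_Wa'(u)a'(v)(\gamma t)(u-v)\frac{Q(a'\gamma_u\gamma_v)}{Q(a')}\,dv.$$
Fix $\zeta_2\in(\zeta_1,1)$ and let $z=\psi(\zeta)$. Each ratio compares activities that agree outside $B(u,2)$. By Lemma S1(a), the ratios are bounded for $|\zeta|\le\zeta_2$, and their Taylor coefficients up to order $n$ depend only on $y\cap B(u,n+3)$.

The coefficient of $\zeta^n$ in $h$ therefore depends only on $y\cap B(u,n+3)$. By Cauchy's estimate it is at most $C\zeta_2^{-n}[1+\#\{y\cap B(u,1)\}]$. Both properties hold, with $X$ in place of $y$, after averaging over $y=X_q$. Lemma S1(b) now gives
$$\|K_n(q)\|\le C|W|^{1/2}n^{d/2}\zeta_2^{-n}\qquad(0\le q\le1). \tag{S11}$$

*Step 2: complex $q$.* For $|q|\le2$, the integrand in (S5) is at most $Cn^2\beta^n\sigma(u)(1+N_u)3^{N_u}$. The factorial moment bound gives $E\,36^{N_u}\le C^n$. By (S3) and Lemma S1(b), $\|M_n(q)\|\le C^n|W|^{1/2}$.

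Moreover, $K_n=\sum_{i\le n}\psi_{in}M_i$, where $\psi_{in}$ is the coefficient of $\zeta^n$ in $\psi^i$ and $|\psi_{in}|\le2^i$. Hence $K_n$ is analytic and, for some $C_1\ge1$,
$$\|K_n(q)\|\le C_1^n|W|^{1/2}\qquad(|q|\le2). \tag{S12}$$

*Step 3: interpolation.* Choose $\varepsilon\in(0,1)$ with $\zeta_1C_1^\varepsilon<\zeta_2$. Substitute $q=1/2+(\omega+\omega^{-1})/4$, and apply Hadamard's three-circles theorem on $1\le|\omega|\le2$ to (S11) and (S12). On the ellipse around $[0,1]$ given by $1\le|\omega|\le2^\varepsilon$, this yields
$$\|K_n(q)\|\le C|W|^{1/2}n^{d/2}(C_1^\varepsilon/\zeta_2)^n.$$
On $[0,1]$ we have $|\psi^{-1}(1-q)|\le\zeta_1$. So $|\psi^{-1}(1-q)|C_1^\varepsilon/\zeta_2$ stays below a constant less than one on a smaller ellipse. There, (S10) converges uniformly and gives the required extension of $F$.

*Step 4: quadrature.* By Cauchy's estimate, $\|F'\|\le C|W|^{1/2}$ on a still smaller ellipse with foci $0$ and $1$. If a function is analytic and bounded by $M$ on such an ellipse, the $m$-point Gauss–Legendre rule has error at most $CM\exp(-cm)$, with constants depending only on the ellipse (Trefethen, 2013, Theorem 19.3). By (1), for every unit vector $b$,
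$$\|b^\top(U_{\nu_m}-\dot\ell)\|^2\le C|W|\exp(-cm).$$
Dividing by $\|b^\top\dot\ell\|^2\ge i_0|W|$ completes the proof. ∎

## REFERENCES

BARVINOK, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.

CHEWI, S., KALAVASIS, A., MEHROTRA, A. & MONTASSER, O. (2025). DDPM score matching and distribution learning. arXiv:2504.05161.

COEURJOLLY, J.-F., GUAN, Y., KHANMOHAMMADI, M. & WAAGEPETERSEN, R. (2016). Towards optimal Takacs–Fiksel estimation. *Spat. Stat.* **18**, 396–411.

CRONIE, O., MORADI, M. & BISCIO, C. A. N. (2024). A cross-validation-based statistical theory for point processes. *Biometrika* **111**, 625–641.

FONG, E. & HOLMES, C. C. (2020). On the marginal likelihood and cross-validation. *Biometrika* **107**, 489–496.

HÖRMANDER, L. (1990). *The Analysis of Linear Partial Differential Operators I*. Springer, 2nd ed.

JANSSON, J. & CRONIE, O. (2024). Comparison of Point Process Learning and its special case Takacs–Fiksel estimation. arXiv:2405.19523.

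LI, Y., KIRCHMEYER, A., MEHTA, A., QIN, Y., DADACHEV, B., PAPINENI, K., KUMAR, S. & RISTESKI, A. (2024). Promises and pitfalls of generative masked language modeling: theoretical framework and practical guidelines. arXiv:2407.21046.

MICHELEN, M. & PERKINS, W. (2023). Analyticity for classical gasses via recursion. *Commun. Math. Phys.* **399**, 367–388. Theorem numbering as in arXiv:2008.00972.

OU, J., NIE, S., XUE, K., ZHU, F., SUN, J., LI, Z. & LI, C. (2025). Your absorbing discrete diffusion secretly models the conditional distributions of clean data. In *International Conference on Learning Representations*.

PENROSE, O. (1967). Convergence of fugacity expansions for classical systems. In *Statistical Mechanics: Foundations and Applications*, T. A. Bak, ed. Benjamin.

REGTS, G. (2023). Absence of zeros implies strong spatial mixing. *Probab. Theory Relat. Fields* **186**, 621–641.

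RUELLE, D. (1969). *Statistical Mechanics: Rigorous Results*. Benjamin.

TREFETHEN, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.
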